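# Sigmoidal Functions with an Exponential Tail Approximate Barron's Class with Exponent $1/2+1/d$ in Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in dimension $d\ge2$, the choice among the standard sigmoidal functions changes the exponent of approximation. Sums of $N$ logistic or Gompertz functions approximate Barron's class uniformly on a cube with error $N^{-1/2-1/d}$, up to a power of $\log N$. The outer coefficients are bounded by $\exp(CN\log N)$, and the exponent is optimal under any bound $\exp(N^A)$, $A>1$. In contrast, Makovoz's exponent $1/2+1/(2d)$ cannot be exceeded by Heaviside or ReLU sums with arbitrary coefficients, nor by logistic or Gompertz sums with polynomially bounded outer coefficients. The main tool is that any $n$ plane waves of frequency at most $\lambda$ can be approximated to polynomial accuracy from one set of $\lambda n^{1-1/d}$ real exponentials, up to logarithmic factors. For smoother Barron classes, derivatives are approximated simultaneously.

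**Key Words**: Sigmoidal functions, multivariate approximation, Barron class, simultaneous approximation, exponential sums, neural networks.

**AMS Subject Classifications**: 41A25, 41A30, 41A63

## 1 Introduction

This paper studies how the order of approximation by the sums

$$G(x)=\sum_{k=1}^N c_k\,\sigma(w_k\cdot x+b_k),\qquad x\in[-1,1]^d,\quad d\ge2, \tag{1.1}$$

depends on $\sigma$. Our point of departure is the work of D. Costarelli and R. Spigler [6]. Their estimates have the same order for all bounded sigmoidal functions, among which they list the logistic, Gompertz, Heaviside and arctangent functions. Their experiments nevertheless show that some choices work better than others. For the multivariate sums (1.1), we prove that such a difference can be a power of $N$.

Sobolev classes of moderate smoothness $s$ do not reveal it, since smooth activations [13] and piecewise polynomial ones [12] both give the order $N^{-s/d}$. We therefore consider the class of A. R. Barron, consisting of functions whose Fourier transform has a finite first moment. Barron [2] obtained the $L^2$ order $N^{-1/2}$, and Y. Makovoz [11] improved it to $N^{-1/2-1/(2d)}$. Barron's lower estimate [1], proved under restrictions on the networks, has exponent $1/2+1/d$. J. W. Siegel and J. Xu showed that Makovoz's exponent is sharp, for bounded coefficients, on the larger class of mixtures of half-space indicators [17]. They also showed that $1/2+1/d$ is attained on Barron's class by the *cosine* activation [16]; see also [7]. As far as we know, no standard sigmoidal function has been shown to exceed Makovoz's exponent on this class.

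For the logistic and Gompertz functions, we prove that every $f$ in Barron's class admits a sum (1.1) with

$$\|f-G\|_\infty\le C\,N^{-1/2-1/d}(\log N)^{(d+5)/2}.$$

We also prove that the Heaviside, ramp and ReLU functions stop at Makovoz's exponent, whatever coefficients are allowed. For individual functions the gap can be much larger: the logistic and Gompertz functions can double the exponent (Theorem 6.1).

The property of $\sigma$ that we use is that its tail reproduces real exponentials. G. Ritter [14] used this property to reproduce polynomials; see also [8]. The new point is that plane waves in unrelated directions can *share* their real exponentials. One wave of frequency $\lambda$ needs about $\lambda$ of them, so treating $n$ waves separately costs about $\lambda n$. We pass an algebraic curve through all the imaginary frequency vectors, slightly perturbed, and extrapolate from its real points. This lowers the cost to about $\lambda n^{1-1/d}$.

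Two limitations should be stated. First, our outer coefficients may be as large as $\exp(CN\log N)$, so the result does not provide a stable numerical method. We show that superpolynomial coefficients are unavoidable. Second, optimality of the exponent $1/2+1/d$ is proved under a bound such as $\sum|c_k|\le\exp(N^A)$, and not for completely unrestricted coefficients.

The paper is organized as follows. Section 2 contains notation and three lemmas. Plane waves are treated in Section 3, and Barron functions together with their derivatives in Section 4. Section 5 gives the lower estimates. In Section 6 the results are applied to specific sigmoidal functions.

## 2 Notation and auxiliary results

Throughout, $d\ge2$ and $Q:=[-1,1]^d$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ refer to $Q$. We write $x=(x',x_d)$ and $|w|_1=\sum|w_l|$. For $\lambda\ge2$, put

$$Q_\lambda:=\{x\in\mathbb C^d:\ |\operatorname{Re}x_l|\le2,\ |\operatorname{Im}x_l|\le1/\lambda,\ l=1,\dots,d\}.$$

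The letters $c,C$ denote positive constants depending only on the data declared fixed, such as $d$, $s$ and $\sigma$.

Let $\Sigma_N(\sigma)$ be the set of all sums (1.1) with real parameters. Let $\Sigma_N(\sigma;B)$ be the subset with $\sum|c_k|\le B$. The parameters $w_k,b_k$ are never restricted. For $s>0$, let $\mathcal B^s$ be the set of functions

$$f(x)=\operatorname{Re}\int_{\mathbb R^d}e^{i\xi\cdot x}\,d\mu(\xi),\qquad \int(1+|\xi|)^s\,d|\mu|(\xi)\le1,$$

where $\mu$ is a complex measure. Barron's class is $\mathcal B^1$.

**Definition 2.1.** A function $\sigma:\mathbb R\to\mathbb R$ has an *exponential tail* if there are a real $\kappa\ne0$ and a function $\Phi$, holomorphic near $0$ with $\Phi'(0)\ne0$, such that $\sigma(t)=\Phi(e^{\kappa t})$ whenever $e^{\kappa t}$ is sufficiently small.

**Lemma 2.1.** *Fix $\sigma$ with an exponential tail, and fix $W,q\ge0$. Let $E(x)=\sum_{k=1}^Nc_ke^{w_k\cdot x}$ have real parameters, with $|w_k|_1\le W$ and $\sum|c_k|\le B$, where $B\ge1$. For $0<\delta<1$, there is $G\in\Sigma_{N+1}(\sigma;CB^2/\delta)$ such that $\|\partial^\gamma(G-E)\|_\infty\le\delta$ for $|\gamma|\le q$.*

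*Proof.* For small $u>0$ and $x\in Q$, we have $\sigma((w_k\cdot x+\log u)/\kappa)=\Phi(ue^{w_k\cdot x})$. Moreover,

$$\frac{\Phi(ue^{w_k\cdot x})-\Phi(0)}{u\,\Phi'(0)}=e^{w_k\cdot x}+\mathcal O(u)$$

uniformly on $Q_2$. By Cauchy's estimates, the derivatives of the error up to order $q$ are $\mathcal O(u)$ on $Q$. Take $u=c\delta/B$, and use one further unit, with $w=0$, for the constant term. □

We shall use Hermite's interpolation formula, which follows from the residue theorem. Let $H$ and $\omega$ be holomorphic near the disc $|z|\le R$. Suppose that the zeros $\zeta_1,\dots,\zeta_M$ of $\omega$ in this disc are simple and interior. Then, for $|z|<R$,

$$H(z)-\sum_{k=1}^M l_k(z)H(\zeta_k)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\omega(z)H(\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta,\qquad l_k(z):=\frac{\omega(z)}{\omega'(\zeta_k)(z-\zeta_k)}. \tag{2.1}$$

The choice $R=10$, $\omega(z)=\prod(z-\zeta_k)$ gives the next statement at once.

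**Lemma 2.2.** *Let $0<h\le1$ and $\zeta_k=kh/M$, $k=1,\dots,M$. If $H$ is holomorphic near $|z|\le10$, then for $|z|\le2$,*

$$\Big|H(z)-\sum_kl_k(z)H(\zeta_k)\Big|\le2\cdot3^{-M}\max_{|\zeta|=10}|H(\zeta)|,\qquad \sum_k|l_k(z)|\le M(3M/h)^M.$$

The last lemma is the usual sampling argument of Maurey type, as in [2].

**Lemma 2.3.** *Fix $q$. Let $\mu$ be a complex measure of total variation $V$, supported in $|\xi|\le\lambda$, where $\lambda\ge2$. For each $n\ge1$ there are $\xi_1,\dots,\xi_n$ in this ball and unimodular numbers $a_1,\dots,a_n$ such that*

$$\Big\|\partial^\gamma\Big(\int e^{i\xi\cdot x}d\mu-\frac Vn\sum_{j=1}^na_je^{i\xi_j\cdot x}\Big)\Big\|_\infty\le CV\lambda^{|\gamma|}\sqrt{\frac{\log(\lambda n)}n},\qquad|\gamma|\le q.$$

*Proof.* Draw the $\xi_j$ independently from $|\mu|/V$, and set $a_j=(d\mu/d|\mu|)(\xi_j)$. Hoeffding's inequality and a union bound give the estimate, with positive probability, for all $|\gamma|\le q$ on a grid of mesh $1/(\lambda n)$. It extends to $Q$ because the differentiated error has Lipschitz constant at most $2V\lambda^{|\gamma|+1}$. □

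## 3 Approximation of plane waves by real exponentials

The following theorem is the main tool of the paper.

**Theorem 3.1.** *Let $d\ge2$, $\lambda\ge2$, $0<\delta\le1/2$, and let $\xi_1,\dots,\xi_n\in[-\lambda,\lambda]^d$ be arbitrary. For a suitable $C=C(d)$, put*

$$N:=C\,\big(\lambda+\log(1/\delta)\big)\,n^{1-1/d}\,\log^{d-1}(\lambda/\delta).$$

*There is a set $\mathcal W\subset\mathbb R^d$ of at most $N$ vectors, each with $|w|_1\le1$, and there are complex numbers $c_{jw}$ such that, for every $j$,*

$$\sup_{x\in Q_\lambda}\Big|e^{i\xi_j\cdot x}-\sum_{w\in\mathcal W}c_{jw}e^{w\cdot x}\Big|\le\delta,\qquad\sum_{w\in\mathcal W}|c_{jw}|\le e^{CN\log N}.$$

We emphasize that one set $\mathcal W$ serves all $n$ waves, and that no separation of the frequencies is assumed.

*Proof.* Divide the frequencies into $d$ groups according to a coordinate of largest modulus. It suffices to treat one group, so we may write

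$$\xi_j=\lambda\tau_j(\eta_j,1),\qquad|\tau_j|\le1,\quad\eta_j\in[-1,1]^{d-1}.$$

*Step 1: perturbation of the frequencies.* Put $r:=\lceil dn^{1/d}\rceil$ and $\varepsilon:=(\delta/(C_0\lambda))^2$, with $C_0=C_0(d)$ large. Since $\binom{r+d}d\ge n$, we can choose $n$ distinct monomials $v_1,\dots,v_n$ of degree at most $r$ in $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Consider the cubes

$$U_j:=[-\tau_j^2-2\varepsilon,\,-\tau_j^2-\varepsilon]\times\big(\eta_j+[0,\varepsilon]^{d-1}\big)\subset[-2,2]^d.$$

As in Fekete's construction, choose $(t_j,y_j)\in U_j$, $j=1,\dots,n$, to maximize $|\det(v_k(t_j,y_j))|$. The maximum is positive, because the determinant is a nonzero polynomial in the coordinates of the $n$ points.

Let $F_j\in\operatorname{span}\{v_k\}$ be the Lagrange polynomials of these points. By Cramer's rule and maximality, $|F_j|\le1$ on $U_j$. If a polynomial of degree $r$ is bounded by $1$ on $[0,1]^d$, the moduli of its coefficients have sum at most $C^r$. Rescaling $U_j$, we obtain

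$$\text{the moduli of the coefficients of }F_j\text{ have sum at most }(C/\varepsilon)^r. \tag{3.1}$$

Let $z_j:=\pm i\sqrt{-t_j}$, with the sign of $\tau_j$. Then $|z_j|\le2$ and $|z_j-i\tau_j|\le\sqrt{2\varepsilon}$. For $C_0$ large, this gives

$$\big|e^{i\xi_j\cdot x}-e^{\lambda z_j(y_j\cdot x'+x_d)}\big|\le\delta/2,\qquad x\in Q_\lambda. \tag{3.2}$$

*Step 2: a real algebraic curve through the points $(z_j,y_j)$.* Put $m:=\lceil C_1r\log(1/\varepsilon)\rceil$ and

$$p(u):=\prod_{a=1}^m\Big(u-\frac a{m^3}\Big).$$

Denote the coordinates of $y$ by $y^{(1)},\dots,y^{(d-1)}$. For $l=1,\dots,d-1$, define

$$R_l(t,y):=\sum_{j=1}^n\frac{p(y_j^{(l)})}{t_j}F_j(t,y),\qquad P_l(z,y):=p(y^{(l)})-z^2R_l(z^2,y).$$

These polynomials have real coefficients. Since $z_j^2=t_j$,

$$P_l(z_j,y_j)=0\qquad\text{for all }j,l. \tag{3.3}$$

Let $\mathcal A$ be the Banach algebra of power series $g=\sum g_\alpha y^\alpha$ with norm $\|g\|:=\sum|g_\alpha|9^{|\alpha|}$. We have $|t_j|\ge\varepsilon$, $|p|\le3^m$ on $[-2,2]$, and $n\le r^d$. Hence, by (3.1), if $C_1$ is large then

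$$\|R_l(t,\cdot)\|\le n\,3^m\varepsilon^{-1}(100C/\varepsilon)^r\le9^m/400,\qquad|t|\le100. \tag{3.4}$$

Also $\|p(y^{(l)})-(y^{(l)})^m\|\le(9+m^{-2})^m-9^m\le9^m/4$. Therefore

$$\big\|P_l(z,\cdot)-(y^{(l)})^m\big\|\le9^m/2,\qquad|z|\le10. \tag{3.5}$$

*Step 3: division.* We follow the classical Banach algebra proof of the Weierstrass division theorem. Let $\mathcal P$ be the span of the monomials $y^\alpha$ with all $\alpha_l<m$. Let $\pi:\mathcal A\to\mathcal P$ delete the other monomials.

Define a linear operator $K_z$ as follows. If $y^\alpha\in\mathcal P$, set $K_zy^\alpha:=0$. Otherwise, let $l$ be the first index with $\alpha_l\ge m$, and set

$$K_zy^\alpha:=y^{\alpha-me_l}\big((y^{(l)})^m-P_l(z,y)\big).$$

The operator $K_z$ depends polynomially on $z$, and by (3.5) its norm is at most $1/2$ for $|z|\le10$. Thus

$$\Pi_z:=\pi(I-K_z)^{-1}:\mathcal A\to\mathcal P$$

is holomorphic near this disc, and has norm at most $2$ on it.

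Let $Z_z$ be the set of common zeros of the $P_l(z,\cdot)$ in the polydisc $\max_l|y^{(l)}|\le9$. On $Z_z$ we have $g=\pi g+K_zg$ for every $g\in\mathcal A$. Iterating this identity, we get

$$\Pi_zg=g\qquad\text{on }Z_z. \tag{3.6}$$

*Step 4: real points.* Tensor product interpolation on the grid $a/m^3$, $a\in\{1,\dots,m\}^{d-1}$, gives

$$\|g\|\le D\max_a|g(a/m^3)|\quad(g\in\mathcal P),\qquad D:=\big(m(10m^3)^m\big)^{d-1}.$$

Put $\vartheta:=1/(2D)$ and $h:=\vartheta(18m^3)^{-m}$, and let $z\in[0,h]$.

Consider the real cube with centre $a/m^3$ and half-side $\vartheta$. On its two faces perpendicular to $e_l$, the values of $p(y^{(l)})$ have opposite signs and moduli at least $\vartheta(2m^3)^{-(m-1)}$. By (3.4), this exceeds $|z^2R_l(z^2,y)|$. The Poincaré–Miranda theorem [10] now provides a *real* point $Y_a(z)\in Z_z$ in the cube.

On $[-1,1]^{d-1}$, each $g\in\mathcal A$ has Lipschitz constant at most $\|g\|$ for the maximum norm. Since $D\vartheta=1/2$, it follows that

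$$\|g\|\le2D\max_a|g(Y_a(z))|,\qquad g\in\mathcal P.$$

Consequently, evaluation at $y_j$ on $\mathcal P$ is a linear combination of the evaluations at the points $Y_a(z)$. By (3.6), there are numbers $\beta_{ja}(z)$, independent of $g$, such that

$$(\Pi_zg)(y_j)=\sum_a\beta_{ja}(z)\,g(Y_a(z))\quad(g\in\mathcal A),\qquad\sum_a|\beta_{ja}(z)|\le2D. \tag{3.7}$$

*Step 5: extrapolation.* For $x\in Q_\lambda$, put

$$E_{z,x}(y):=e^{\lambda z(y\cdot x'+x_d)},\qquad H_j(z):=(\Pi_zE_{z,x})(y_j).$$

The function $H_j$ is holomorphic near $|z|\le10$, and $|H_j|\le2e^{270d\lambda}$ on that disc. By (3.3) and (3.6), $H_j(z_j)$ is the perturbed wave in (3.2).

Apply Lemma 2.2 with $M:=\lceil C(\lambda+\log(1/\delta))\rceil$. Then $\sum_kl_k(z_j)H_j(\zeta_k)$ is within $\delta/2$ of $H_j(z_j)$. By (3.7), this sum equals

$$\sum_{k,a}l_k(z_j)\,\beta_{ja}(\zeta_k)\,e^{w_{ka}\cdot x},\qquad w_{ka}:=\lambda\zeta_k\,(Y_a(\zeta_k),1).$$

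The coefficients do not depend on $x$. The $Mm^{d-1}$ vectors $w_{ka}$ are real, do not depend on $j$, and satisfy $|w_{ka}|_1\le d\lambda h\le1$. Their number has the required size, since $m\le Cn^{1/d}\log(\lambda/\delta)$.

Finally, the moduli of the coefficients have sum at most $2DM(3M/h)^M$. As $\log(D/h)\le Cm\log m$, this is at most $e^{CN\log N}$. □

When the frequencies already lie on an analytic curve, there is a further saving.

**Theorem 3.2.** *Fix $\sigma$ with an exponential tail and a real-analytic curve $\Gamma:[0,1]\to\mathbb R^d\setminus\{0\}$. Let $\lambda\ge2$, $0<\delta\le1/2$, and*

$$f(x)=\operatorname{Re}\int_0^1e^{i\lambda\Gamma(u)\cdot x}\,d\mu(u),\qquad|\mu|([0,1])\le1.$$

*Then $\|f-G\|_\infty\le\delta$ for some $G\in\Sigma_N(\sigma)$ with $N\le C(\lambda+\log(1/\delta))\log(\lambda/\delta)$.*

*Proof.* Divide the curve into finitely many short arcs. After reparametrizing an arc and permuting coordinates, we may write it as

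$$\Gamma(u)=\tau(u)(\eta(u),1),\qquad u\in[-1/2,1/2].$$

Here $\tau$ and $\eta$ are holomorphic near the closed unit disc and real on the real axis, and $\tau$ has no zeros. Put $L:=\lceil C\log(\lambda/\delta)\rceil\ge3$ and

$$t(u):=-\tau(u)^2+5u^L\max_{|z|\le1}|\tau(z)|^2.$$

For $x\in Q$, let $\ell(u):=\eta(u)\cdot x'+x_d$. The functions

$$H_1:=\cosh(\lambda\sqrt t\,\ell),\qquad H_2:=\sinh(\lambda\sqrt t\,\ell)/\sqrt t$$

are even in $\sqrt t$. Hence they are holomorphic near the closed unit disc, and they are bounded on it by $e^{C\lambda}$.

On $[-1/2,1/2]$ we have $t=-\tilde\tau^2$ with $\tilde\tau=\tau+\mathcal O(2^{-L})$, so that

$$H_1(u)+i\tilde\tau(u)H_2(u)=e^{i\lambda\Gamma(u)\cdot x}+\mathcal O(\lambda2^{-L}).$$

On $I:=[1-1/L,\,1-1/(2L)]$ we have $u^L\ge1/4$, and hence $t>0$. At each point of $I$, both $H_1$ and $H_2$ are therefore combinations of the same two real exponentials of $x$.

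Apply (2.1) with $R=1$, taking for $\omega$ the Blaschke product with $M$ distinct zeros in $I$. For $u\in[-1/2,1/2]$, each factor has squared modulus at most $1-1/(6L)$. The interpolation error is thus at most $2e^{C\lambda-M/(12L)}$. Take $M=\lceil CL(\lambda+\log(1/\delta))\rceil$, integrate with respect to $\mu$, take real parts, and apply Lemma 2.1. □

## 4 Simultaneous approximation on the Barron classes

For $s>0$, set

$$e(s):=\min\Big\{s,\ \frac12+\frac sd\Big\}.$$

The second entry is the minimum when $s\ge d/(2d-2)$, and in particular for every $s\ge1$.

**Theorem 4.1.** *Fix $d\ge2$, $s>0$, and $\sigma$ with an exponential tail. For every $f\in\mathcal B^s$ and $N\ge2$, there is $G\in\Sigma_N(\sigma;e^{CN\log N})$ such that, simultaneously for all $|\gamma|<s$,*

$$\|\partial^\gamma(f-G)\|_\infty\le C\,(\log N)^{3/2}\Big(\frac{\log^dN}N\Big)^{e(s-|\gamma|)}.$$

*Proof.* For bounded $N$, take $G=0$. Otherwise, let $n$ be a large integer and put $\delta:=n^{-2s}$. Let $\lambda_j:=2^jn^{1/d}$ for $j=0,\dots,J$, where $n\le\lambda_J<2n$. We divide the representing measure of $f$ into three ranges.

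*Low frequencies: $|\xi|\le\lambda_0$.* For each $l$, apply Lemma 2.2 to $H(z)=e^{\lambda_0zx_l}$ at $z=i\xi_l/\lambda_0$, with $h=1/(d\lambda_0)$ and $M=\lceil C\lambda_0\rceil$. Multiplying the $d$ formulas approximates $e^{i\xi\cdot x}$ within $\delta$ on $Q_{\lambda_0}$. This uses $M^d\le Cn$ real exponentials, which do not depend on $\xi$ and have $|w|_1\le1$. The moduli of the coefficients have sum at most $e^{Cn\log n}$. We then integrate with respect to $\mu$.

*High frequencies: $|\xi|>\lambda_J$.* We discard this part. Its derivative of order $\gamma$ is bounded by $n^{-(s-|\gamma|)}$.

*Intermediate frequencies: $\lambda_{j-1}<|\xi|\le\lambda_j$, $1\le j\le J$.* The mass of this shell is at most $C\lambda_j^{-s}$. Apply Lemma 2.3 with

$$n_j:=\big\lceil(n/\lambda_j)^{d/(d-1)}\big\rceil$$

frequencies. The total sampling error in the derivative of order $\gamma$ is at most

$$C\sqrt{\log n}\ \sum_{j=1}^J\lambda_j^{-(s-|\gamma|)}\Big(\frac{\lambda_j}n\Big)^{d/(2d-2)}.$$

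The terms form a geometric progression. Its end terms have orders $n^{-1/2-(s-|\gamma|)/d}$ and $n^{-(s-|\gamma|)}$. Since $J\le C\log n$, this error is at most $C(\log n)^{3/2}n^{-e(s-|\gamma|)}$.

By Theorem 3.1, the $n_j$ sampled waves can be approximated within $\delta$ on $Q_{\lambda_j}$ from a common set of at most

$$C\lambda_jn_j^{1-1/d}\log^{d-1}n\le Cn\log^{d-1}n$$

real exponentials.

By Cauchy's estimates, each of these $J+1$ approximations by exponentials adds at most $C\delta\lambda_j^{|\gamma|}\le Cn^{-s}$ to the error in $\partial^\gamma$. Altogether we have used at most $Cn\log^dn$ exponentials. Take real parts, apply Lemma 2.1, and choose $n=\lfloor cN/\log^dN\rfloor$. The bound on the coefficients follows from the bounds in Theorem 3.1 and Lemma 2.1. □

## 5 Lower estimates

We first show that the improvement is out of reach in two situations. Let $\mathcal K_N$ denote either of the following families.

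(a) $\Sigma_N(\sigma)$, where $\sigma$ is piecewise polynomial with finitely many pieces.

(b) $\Sigma_N(\sigma;N^A)$, where $A>0$ is fixed and $\sigma\in C^\infty(\mathbb R)$ satisfies $|\sigma^{(j)}(t)|\le C_j(1+|t|)^{-j}$ for all $j\ge0$.

The next lemma shows that large coefficients give no advantage in case (a). Let $B_0$ be the ball $|x|\le1/2$.

**Lemma 5.1.** *For each $k\ge0$ there is $C=C(d,k)$ with the following property. Let $N\ge2$, $0<g\le N^{-C}$, and*

$$S=P_0+\sum_{i=1}^NP_i\mathbf 1_{H_i},\qquad\|S\|_2\le1,$$

*where the $H_i$ are half-spaces and the $P_i$ are polynomials of degree at most $k$. Then there is $\tilde S$ of the same form such that*

$$\|S-\tilde S\|_{L^1(B_0)}\le N^Cg^{1/2},\qquad\sup_{B_0}|\tilde P_i|\le N^Cg^{-k-1/2}\quad(i\ge1).$$

*Proof.* In this proof, $\lesssim$ allows a factor $N^C$. We work in the unit ball.

With positive probability, a random unit vector has scalar product of modulus at least $c/N$ with all $N$ unit normals. After a rotation, and after passing to complements where necessary, we may therefore assume that $H_i=\{x_d>\ell_i(x')\}$, with $\ell_i$ affine and $|\nabla\ell_i|\le CN$. Let $T(x')$ be the $L^2$ norm of $S$ on the vertical chord of the unit ball over $x'$. Then $\int T^2\le1$.

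Join $i$ and $j$ when $\sup_{|x'|\le1}|\ell_i-\ell_j|\le g$. For each connected component $\mathcal C$ of the resulting graph, choose a representative $\ell_{\mathcal C}$ and put

$$J_{\mathcal C}:=\sum_{i\in\mathcal C}P_i,\qquad\tilde S:=P_0+\sum_{\mathcal C}J_{\mathcal C}\mathbf 1_{\{x_d>\ell_{\mathcal C}(x')\}}.$$

Then $\tilde S=S$ outside the union $U$ of the slabs $|x_d-\ell_{\mathcal C}(x')|\le Ng$. Call $\mathcal C$ *active* if the graph of $\ell_{\mathcal C}$ meets the ball $|x|\le3/4$. On $B_0$, the other components can be absorbed into the polynomial term.

Fix an active $\mathcal C$. There is a ball $\Delta\subset\mathbb R^{d-1}$ of radius $c/N$ over which the graph of $\ell_{\mathcal C}$ stays in $|x|\le7/8$. For $i\in\mathcal C$ and $j\notin\mathcal C$, we have $\sup_\Delta|\ell_i-\ell_j|\ge cg/N$. A nonzero affine function $\ell$ satisfies $|\ell|\le t\sup_\Delta|\ell|$ on at most a fraction $Ct$ of $\Delta$. Hence there is $\delta$ with $g\lesssim\delta\le g$ such that, on at least half of $\Delta$,

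$$|\ell_i(x')-\ell_j(x')|>\delta\quad(i\in\mathcal C,\ j\notin\mathcal C),\qquad T(x')\lesssim1.$$

For such $x'$, consider the union of the intervals $[\ell_i(x')-\delta,\ell_i(x')+\delta]$, $i\in\mathcal C$. It contains no point $\ell_j(x')$ with $j\notin\mathcal C$. Each of its components begins and ends with an interval of length $\delta$ on which $S(x',\cdot)$ is a polynomial. Subtracting the initial polynomial from the final one, and summing over the components, gives $J_{\mathcal C}(x',\cdot)$. Therefore

$$|J_{\mathcal C}(x',\ell_{\mathcal C}(x')+u)|\lesssim g^{-1/2}(1+|u|/g)^k,\qquad u\in\mathbb R. \tag{5.1}$$

By the Remez inequality [4], the maximum on a ball of a polynomial of degree $k$ is at most a constant times its supremum on any subset of half the measure. Thus (5.1) extends to all $|x'|\le1$. This proves the second assertion.

Now let $x\in B_0$. The vertical segment of length $8N^2g$ above $x$ contains an interval of length $g$ disjoint from $U$. On this interval, $\tilde S=S$ is a single polynomial. Only active graphs are crossed in passing from it to $x$. By (5.1),

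$$|\tilde S(x)|\lesssim g^{-1/2}(1+T(x')).$$

The vertical sections of $U$ have length at most $2N^2g$, so $\int_{U\cap B_0}|\tilde S|\lesssim g^{1/2}$. The same bound holds for $S$ by the Cauchy–Schwarz inequality. □

We test the sums against functions of ridgelet type, in the sense of E. J. Candès [5]. Fix an even $\varphi\in C_c^\infty(-1,1)$ with $\varphi\ge0$ and $\int\varphi=1$. Then $\hat\varphi(1)\ge\cos1>1/2$.

Fix also $a>0$ and a real, even $\chi\in C_c^\infty(\mathbb R^{d-1})$, supported in $|x'|\le1/8$, such that

$$\hat\chi(0)=1,\qquad\hat\chi(am)=0\quad(m\in\mathbb Z^{d-1}\setminus\{0\}).$$

For large $a$, it suffices to mollify the normalized indicator of a cube of side $2\pi/a$. Let $K\ge d$ be a multiple of $4$. For large $\lambda$, define

$$\rho_{m,l}(x):=\chi(x')\,\varphi^{(K)}(am\cdot x'+\lambda x_d-2\pi l),$$

where $m\in\mathbb Z^{d-1}$, $l\in\mathbb Z$, $|m|\le\lambda/a$ and $|l|\le\lambda/(16\pi)$. These functions are supported in $B_0$. A change of variables gives, for $t>0$ and $n\in\mathbb Z^{d-1}$,

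$$\big\langle\cos(an\cdot x'+t\lambda x_d),\rho_{m,l}\big\rangle=\lambda^{-1}t^K\hat\varphi(t)\,\hat\chi\big(a(n-tm)\big)\cos(2\pi lt). \tag{5.2}$$

Similarly,

$$\langle\rho_{m,l},\rho_{m',l'}\rangle=\lambda^{-1}\int\chi(x')^2\,(\varphi*\varphi)^{(2K)}\big(a(m-m')\cdot x'-2\pi(l-l')\big)\,dx'.$$

This vanishes unless $|l-l'|\le C(1+|m-m'|)$. By integration by parts, it is $\mathcal O(\lambda^{-1}(1+|m-m'|)^{-2K})$. Schur's test yields

$$\sum_{m,l}|\langle F,\rho_{m,l}\rangle|^2\le C\lambda^{-1}\|F\|_2^2,\qquad F\in L^2(Q). \tag{5.3}$$

**Lemma 5.2.** *Fix a family $\mathcal K_N$ of type* (a) *or* (b), *and fix $0<\varepsilon<1$ and $V,q>0$. For every sufficiently large fixed $K$, the following holds for large $\lambda$. If $N\le\lambda^d$, $G\in\mathcal K_N$ and $\|G\|_2\le V$, then*

$$|\langle G,\rho_{m,l}\rangle|\le C\lambda^{-q}$$

*for all but at most $CN\lambda^\varepsilon$ pairs $(m,l)$.*

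*Proof.* In case (a), let $k$ bound the degrees of the pieces of $\sigma$. Apply Lemma 5.1 to $G/V$, with $g$ a sufficiently large negative power of $\lambda$. This changes each scalar product by $\mathcal O(\lambda^{-q})$. The polynomial term contributes nothing when $K>k$, and constant units contribute nothing in either case.

We are left with at most $CN$ terms, with coefficients bounded by a power of $\lambda$ that does not depend on $K$. Each term has the form

$$v(x)=J(x)\mathbf 1_{\{\theta\cdot x>b\}}\qquad\text{or}\qquad v(x)=\sigma\big(w(\theta\cdot x-b)\big).$$

Here $|\theta|=1$, $w>0$, and $J$ has degree at most $k$ with $|J|\le1$ on $B_0$. Put $R:=\lambda^{\varepsilon/d}$. It suffices to prove that $|\langle v,\rho_{m,l}\rangle|\le CR^{-K}$ for all but $CR^d$ pairs. Write $\nu:=(am,\lambda)$.

*Case 1: $\operatorname{dist}(\nu,\mathbb R\theta)\ge R$.* There is a unit vector $e\perp\theta$ with $|e\cdot\nu|\ge R$. Integrate by parts $K$ times in the direction $e$. The derivatives fall only on $\chi J$ or $\chi$, and the bound follows.

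*Case 2: the support of $\rho_{m,l}$ has distance at least $R/\lambda$ from the hyperplane $\theta\cdot x=b$.* Integrate by parts $K$ times in $x_d$. For the first type of term, the result is zero. For the second type, the hypothesis in (b) gives $|\partial_d^Kv|\le C(\lambda/R)^K$ in the region of integration, uniformly in $w$. The bound follows again.

It remains to count the other pairs. Since $\nu_d=\lambda$ and $|\nu|\le\sqrt2\lambda$, the vectors $m$ for which Case 1 fails form a set of diameter at most $CR$. For each such $m$, we have $\nu=(\nu\cdot\theta)\theta+\mathcal O(R)$. Failure of Case 2 then forces $2\pi l=(\nu\cdot\theta)b+\mathcal O(R)$. This leaves at most $CR^d$ pairs. □

**Theorem 5.1.** *Fix $d\ge2$, $s>0$, $\varepsilon>0$, and a family $\mathcal K_N$ of type* (a) *or* (b). *Then, for all large $N$,*

$$\sup_{f\in\mathcal B^s}\ \inf_{G\in\mathcal K_N}\|f-G\|_2\ge c\,N^{-\frac12-\frac{2s-1}{2d}-\varepsilon}.$$

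*Proof.* Take a small $\varepsilon'>0$ and put $\lambda:=N^{1/(d-2\varepsilon')}$. Let $n\asymp\lambda^{d-1}$ be the number of $m\in\mathbb Z^{d-1}$ with $|m|\le\lambda/a$. The function

$$f(x):=\frac1{(3\lambda)^sn}\sum_{|m|\le\lambda/a}\cos(am\cdot x'+\lambda x_d)$$

belongs to $\mathcal B^s$. By (5.2), $\langle f,\rho_{m,l}\rangle\ge c\lambda^{-s-d}$ for each of the $\asymp\lambda^d$ pairs $(m,l)$.

We may assume that $\|G\|_2\le2\|f\|_2$, since otherwise $0$ is a better approximation. By Lemma 5.2, $|\langle G,\rho_{m,l}\rangle|\le C\lambda^{-s-d-1}$ for all but $C\lambda^{d-\varepsilon'}$ pairs. Now (5.3) gives

$$\|f-G\|_2^2\ge c\,\lambda\cdot\lambda^d\cdot\lambda^{-2s-2d}=c\,\lambda^{-(2s+d-1)}.$$

This proves the assertion when $\varepsilon'$ is small enough. □

The next estimate allows very large coefficients, because the bound $B$ enters only through $\log\log B$. The proof is a standard capacity argument.

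**Theorem 5.2.** *Fix $s>0$ and a sigmoidal function $\sigma$ that approaches its limits exponentially fast and extends to a bounded holomorphic function on a strip about $\mathbb R$. For $N\ge2$ and $B\ge3$,*

$$\sup_{f\in\mathcal B^s}\ \inf_{G\in\Sigma_N(\sigma;B)}\|f-G\|_2\ge c\,\big(N\log^2(N\log B)\big)^{-\frac12-\frac sd}.$$

*Proof.* Normalize the measure of $Q$ to be one. We use two published results.

1. If $\tilde\sigma$ has at most $L$ polynomial pieces, each of degree at most $L$, then $\Sigma_N(\tilde\sigma)$ has pseudo-dimension at most $CN\log(NL)$ [3].
2. In a class of $[0,1]$-valued functions of pseudo-dimension $D$, a set that is $t$-separated in $L^1$ has at most $e(D+1)(2e/t)^D$ elements [9].

Let $n=q^d$ with $q\in\mathbb N$, and put $V:=(1+\pi\sqrt d\,q)^{-s}$. For every choice of signs, the function

$$\frac Vn\sum_{k\in\{1,\dots,q\}^d}\pm\cos(\pi k\cdot x)$$

belongs to $\mathcal B^s$ and is bounded by $V$. By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ sign vectors with mutual Hamming distances at least $n/4$. The corresponding functions have mutual $L^2$ distances at least $V/\sqrt{2n}$.

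Suppose that each of them is within $\eta:=V/(20\sqrt n)$ of some element of $\Sigma_N(\sigma;B)$. Using Taylor polynomials on intervals of fixed length, and constants on two half-lines, approximate $\sigma$ within $\eta/B$ on $\mathbb R$ by a function $\tilde\sigma$ as in result 1, with $L\le C\log(B/\eta)$.

Replace $\sigma$ by $\tilde\sigma$ and truncate the resulting sums at $\pm V$. Truncation increases neither the errors nor the pseudo-dimension. We obtain $e^{n/8}$ functions with mutual distances at least $V/(2\sqrt n)$ in $L^2$, and hence at least $V/(8n)$ in $L^1$. Results 1 and 2 imply

$$n\le CN\log\big(N\log(Bn)\big)\log n.$$

This is false when $n$ is a sufficiently large constant multiple of $N\log^2(N\log B)$. For such $n$, some error is at least $\eta\asymp n^{-1/2-s/d}$. □

## 6 Applications to specific sigmoidal functions

The logistic function $(1+e^{-t})^{-1}$ has an exponential tail, with $\Phi(u)=u/(1+u)$ and $\kappa=1$. So does the Gompertz function $\exp(-\alpha e^{-\beta t})$, $\alpha,\beta>0$, with $\Phi(u)=e^{-\alpha u}$ and $\kappa=-\beta$. Both satisfy the hypotheses of Theorem 5.2 and the derivative bounds in (b). The function $(1+\tanh t)/2$ generates the same sums as the logistic function. The function $\frac12+\frac1\pi\arctan t$ also satisfies the bounds in (b).

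By the *exponent* of a sequence of families, we mean the supremum of the numbers $r$ for which its worst $L^2$ error on $\mathcal B^1$ is $\mathcal O(N^{-r})$.

**Corollary 6.1.** *For every $d\ge2$, the exponents are as follows.*

| Activation | Bound on $\sum\lvert c_k\rvert$ | Exponent |
|---|---|---|
| Heaviside, ramp, ReLU | none | $\frac12+\frac1{2d}$ |
| logistic, Gompertz, arctangent | $N^A$, for any fixed $A>0$ | $\frac12+\frac1{2d}$ |
| logistic, Gompertz | $\exp(N^A)$, for any fixed $A>1$ | $\frac12+\frac1d$ |

*The last line also holds in the uniform norm. It holds on $\mathcal B^s$ as well, with exponent $\frac12+\frac sd$, whenever $s\ge d/(2d-2)$.*

*Proof.* The assertions about the last line follow from Theorems 4.1 and 5.2. In the first two lines, Theorem 5.1 shows that the exponent cannot be larger than stated.

Conversely, Heaviside sums with uniformly bounded $\sum|c_k|$ approximate $\mathcal B^1$ in $L^2$ with error $\mathcal O(N^{-1/2-1/(2d)})$ [2, 11, 17]. Every Heaviside unit is an $L^2$ limit of single units of each listed sigmoidal function. It is also an $L^2$ limit of differences of two ReLU units. □

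On individual functions, the advantage need not diminish as $d$ grows.

**Theorem 6.1.** *For every $d\ge2$ and $r>0$, there is $f\in C(Q)$ such that, for all large $N$:*

*(i) if $\sigma$ has an exponential tail, then $\inf_{G\in\Sigma_N(\sigma)}\|f-G\|_\infty\le C(\log N/N)^r$;*

*(ii) if $\mathcal K_N$ is of type* (a) *or* (b) *and $\varepsilon>0$, then $\inf_{G\in\mathcal K_N}\|f-G\|_2\ge cN^{-r/2-\varepsilon}$.*

*Proof.* The Rudin–Shapiro signs $s_v=\pm1$ satisfy $|\sum_{v=1}^ns_ve^{ivt}|\le5\sqrt n$ for all $n$ and all real $t$ [15]. Put $\lambda_j:=2^j$ and $n_j:=\lfloor\lambda_j/(2a)\rfloor$, for those $j\ge1$ with $n_j\ge1$. Define

$$f:=\sum_jf_j,\qquad f_j(x):=\lambda_j^{-r}n_j^{-1/2}\sum_{v=1}^{n_j}s_v\cos\big(a(2v-1)x_1+\lambda_jx_d\big).$$

Since $\|f_j\|_\infty\le5\lambda_j^{-r}$, the function $f$ is continuous.

The frequencies of $f_j$ lie on $\lambda_j\Gamma$, where $\Gamma(u)=(u,0,\dots,0,1)$. Apply Theorem 3.2 to $n_j^{-1/2}f_j$ for each $j\le J$, with $\delta=2^{-J(r+1)}$, and discard the remaining terms. This uses at most $CJ2^J$ units and gives an error at most $C2^{-Jr}$. Assertion (i) follows.

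For (ii), take $\lambda=\lambda_j$ and $m=(2v-1,0,\dots,0)$ with $1\le v\le n_j$. We evaluate $\langle f,\rho_{m,l}\rangle$ by (5.2).

- The terms $f_i$ with $i>j$ contribute zero, since an odd integer differs from $2^{i-j}(2v-1)$.
- The term $f_j$ contributes at least $c\lambda^{-r-3/2}$ in modulus.
- A term $f_i$ with $i<j$ contributes at most $C\lambda^{-r-3/2}\,2^{-(j-i)(K-r-1/2)}$ in modulus.

Here $c$ and $C$ do not depend on $K$. For large $K$, we conclude that $|\langle f,\rho_{m,l}\rangle|\ge c\lambda^{-r-3/2}$ for at least $c\lambda^2$ pairs $(m,l)$.

Take a small $\varepsilon'>0$, and choose the least $j$ with $N\le\lambda_j^{2-2\varepsilon'}$. As in the proof of Theorem 5.1, Lemma 5.2 and (5.3) give

$$\|f-G\|_2^2\ge c\,\lambda\cdot\lambda^2\cdot\lambda^{-2r-3}=c\,\lambda^{-2r},\qquad G\in\mathcal K_N.$$

This proves (ii). □

We close with an example from wave propagation.

**Example 6.1.** Let $d=2$, and let $\Gamma$ parametrize the unit circle. The functions $f$ in Theorem 3.2 are then the superpositions, of total mass at most one, of plane wave solutions of the Helmholtz equation $\Delta f+\lambda^2f=0$. One of them is the Bessel function $J_0(\lambda|x|)$. For every fixed $A>0$, each such function can be approximated uniformly on the square within $\lambda^{-A}$ by $\mathcal O(\lambda\log\lambda)$ logistic or Gompertz units. A uniform mesh resolving the same wavelength has order $\lambda^2$ cells.
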